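# Minimax Regret for Sobolev Reinforcement Learning with Weakly Regular Transitions: The Exponent Can Grow with the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Simchi-Levi (2026) found the minimax regret of episodic reinforcement learning when the rewards and every section of the transition density lie in a Sobolev reproducing kernel Hilbert space (RKHS) of smoothness $\nu$. We determine how far the regularity of the transitions can be weakened. We keep the densities bounded and require only that the transition operator be Hilbert–Schmidt on test functions with $\sigma$ derivatives. Their model is contained in the case $\sigma=0$. For state dimension $d_S$, action dimension $d_A$, every $\sigma\ge0$ and every horizon $H\ge2$, the minimax regret over $T$ episodes is $\widetilde\Theta(T^{1-1/\Gamma})$, where

$$\Gamma=\max\Big\{\gamma+2,\ \ \gamma\kappa+\tfrac12,\ \ \gamma\lambda^{H-2}\max\{\lambda,\kappa\}\Big\}.$$

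Here $\nu_S=\nu+d_S/2$, $\gamma=\max\{d_A/\nu,(d_S+d_A)/\nu_S\}$, $\kappa=(2\sigma+1)/4$ and $\lambda=\sigma/\nu_S$. The first term gives their rate, which holds at all horizons exactly when $\sigma\le\min\{\nu_S,3/2+3/\gamma\}$. For $\sigma>\nu_S$, the exponent of $T$ tends to one geometrically in $H$. In a two-dimensional example it equals $1-2^{-H}$. The hard models have known rewards and nearly uniform transitions. A multilevel algorithm matches the lower bound under adversarial initial states.

## 1 Introduction

Reinforcement learning (RL) on continuous spaces needs an assumption that links nearby state-action pairs. Kernel-based RL supplies one by placing conditional expectations in an RKHS $\mathcal H$. Versions of the model differ in which functions $V$ of the next state must have a regular conditional expectation $PV$.

Vakili (2024) asked for the optimal regret when each section $P(s'\mid\cdot)$ of the transition density has bounded norm in $\mathcal H$. Hu and Simchi-Levi (2026) settled the dependence on $T$ for Sobolev kernels. With $d=d_S+d_A$ and $\nu_S=\nu+d_S/2$, their rate is $\widetilde\Theta(T^{e_*})$, where

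$$e_*=\max\Big\{\frac{\nu+d_A}{2\nu+d_A},\frac{\nu_S+d}{2\nu_S+d}\Big\}=1-\frac1{\gamma+2},\qquad \gamma:=\max\Big\{\frac{d_A}{\nu},\frac d{\nu_S}\Big\}.$$

This exponent is independent of the horizon. It is also smaller than the exponent $(\nu+d)/(2\nu+d)$ of a kernel bandit on the whole state-action space.

Their assumption makes $PV$ smooth for every bounded $V$, however rough. Work on conditional mean embeddings asks this only for smooth $V$ (Grünewälder et al., 2012). A learner needs to integrate only value functions, which have some smoothness of their own, so the weaker requirement might suffice. This leads to our question:

> *If the transitions are regular only against test functions of smoothness $\sigma$, for which $\sigma$ does the rate $T^{e_*}$ survive, and what replaces it afterwards?*

**Our Contributions.** We find the minimax exponent for every $\nu,\sigma,d_S,d_A$ and $H\ge2$. Two constructions limit the rate.

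The first uses a kink of the optimal value function, which arises even from a quadratic reward. The second passes an oscillation backward through the episode and raises its frequency to a fixed power at every step. When $\sigma>\nu_S$, it makes the exponent depend on $H$, and $O(\log\log T)$ steps force regret $T/\mathrm{polylog}(T)$.

Our algorithm, Multilevel Sobolev Value Iteration (`MSVI`), shows that there is no further obstruction. In particular, it extends the rate $T^{e_*}$ to a range of $\sigma>0$ without assuming that Bellman backups of value functions lie in $\mathcal H$.

## 2 Related Works

**Kernel-Based RL.** The closest work is Hu and Simchi-Levi (2026). We reuse their two hidden-bump families at the first step. We also use their ideas of sharing one Sobolev norm across cells and of refining cells by visit counts. Yang et al. (2020) assume that backups of all bounded functions lie in an RKHS ball. Chowdhury and Oliveira (2023) use a Hilbert–Schmidt embedding, as we do, but add optimistic closure, which puts their optimistic value functions in the test space. Vakili (2024) suggests relaxing that assumption. We make no closure assumption.

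**Smooth MDPs.** The Weakly Smooth MDPs of Maran et al. (2024) have a Bellman optimality operator that preserves a smoothness class. The horizon then enters their bounds through a factor $C^H$, while the exponent of $T$ stays fixed. Our assumption concerns only the linear operator $P$, so smoothness can be lost at every backup. Belomestny (2026) studies simulator-based estimation of the optimal value under Wasserstein regularity.

**Analytic and Algorithmic Tools.** Bourdaud and Meyer (1991) and Oswald (1992) showed that $v\mapsto|v|$ preserves Besov smoothness below $1+1/q$ in $L^q$. We prove the variant we need, for maxima over a compact set and including the endpoint with a logarithmic loss. Testing $|x|$ against perturbations with vanishing moments goes back to Lepski et al. (1999). Our local regression adapts the layered designs of Auer (2002) and Takemura et al. (2021), with the weighting of Zhao et al. (2023). We also draw on multilevel Monte Carlo (Giles, 2008) and binary counters (Dwork et al., 2010).

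**Notations.** Constants $c,C>0$ depend only on the parameters of the model class. For an accuracy $\varepsilon\in(0,1]$, we write $X\lessapprox Y$ or $X=\widetilde O(Y)$ if $X\le C\ln^C(e/\varepsilon)\,Y$. In the algorithm, $\varepsilon$ is a power of $1/T$. Positive and negative parts are $x_+$ and $x_-$.

## 3 Sobolev Reinforcement Learning with Weakly Regular Transitions

Let $\mathcal S=[0,1]^{d_S}$, $\mathcal A=[0,1]^{d_A}$ and $\mathcal Z=\mathcal S\times\mathcal A$, with $d_S,d_A\ge1$. Sobolev spaces on cubes carry the restriction norm, and $H^0=L^2$. Fix $\nu>0$ and put $\tau=\nu+d/2$. Let $\mathcal H$ be the RKHS of a kernel with $k(z,z)\le1$, equal to $H^\tau(\mathcal Z)$ with an equivalent norm. Matérn kernels are examples.

In episode $t\le T$, an adaptive adversary picks $s_t^1$. At step $h\le H$, the learner chooses $a_t^h$, and we write $z_t^h=(s_t^h,a_t^h)$. The learner observes a reward in $[0,1]$ with conditional mean $r^h(z_t^h)$. For $h<H$, the next state has Lebesgue density $P^h(\cdot\mid z_t^h)$.

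Write $(P^hV)(z)=\int V(s')P^h(s'\mid z)\,ds'$. The optimal values satisfy $Q_*^H=r^H$, $Q_*^h=r^h+P^hV_*^{h+1}$ and $V_*^h=\max_aQ_*^h(\cdot,a)$. If $\pi_t$ is the policy of episode $t$, the regret is $\mathrm{Reg}(T)=\sum_t[V_*^1(s_t^1)-V^1(s_t^1;\pi_t)]$. Telescoping gives

$$\mathbb E\,\mathrm{Reg}(T)=\mathbb E\sum_{t,h}\big[V_*^h(s_t^h)-Q_*^h(z_t^h)\big].\tag{3.1}$$

Fix a constant $B>\|\mathbf 1\|_{\mathcal H}$, and note that $\|\mathbf 1\|_{\mathcal H}\ge1$.

**Assumption 3.1.** At every step, $\|r^h\|_{\mathcal H}\le B$ and $P^h(s'\mid z)\le B$.

**Assumption 3.2.** Each $P^h$ maps $H^\sigma(\mathcal S)$ to $\mathcal H$ with Hilbert–Schmidt norm at most $B$. That is, $\sum_n\|P^h\chi_n\|_{\mathcal H}^2\le B^2$ for an orthonormal basis $(\chi_n)$ of $H^\sigma(\mathcal S)$.

**Definition 3.1.** Let $\mathcal M_\sigma$ be the class of models satisfying both assumptions. Let $\mathfrak R_\sigma(T,H)$ be its minimax expected regret, with the supremum taken over models and adversaries.

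These classes increase with $\sigma$. If $\sup_{s'}\|P^h(s'\mid\cdot)\|_{\mathcal H}\le B$, the density is at most $B$, and the squared Hilbert–Schmidt norm on $L^2$ is $\int\|P^h(s'\mid\cdot)\|_{\mathcal H}^2\,ds'\le B^2$. Thus $\mathcal M_0$ contains the class of Hu and Simchi-Levi.

**Main Result.** Put $\kappa=(2\sigma+1)/4$ and $\lambda=\sigma/\nu_S$. Theorems 7.1 and 7.2 give, for every $H\ge2$,

$$\mathfrak R_\sigma(T,H)=\widetilde\Theta\big(T^{1-1/\Gamma}\big),\qquad\Gamma:=\max\Big\{\gamma+2,\ \gamma\kappa+\tfrac12,\ \gamma\lambda^{H-2}\max\{\lambda,\kappa\}\Big\}.\tag{3.2}$$

If $\lambda\le1$, the third term is smaller than one of the first two. Hence there are three regimes.

| Range of $\sigma$ | Minimax exponent of $T$ |
|---|---|
| $\sigma\le\min\{\nu_S,\ 3/2+3/\gamma\}$ | $e_*$, at every horizon |
| $3/2+3/\gamma<\sigma\le\nu_S$ | $1-1/(\gamma\kappa+1/2)>e_*$, at every horizon |
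| $\sigma>\nu_S$ | $1-\Theta(\lambda^{-H})$ as $H\to\infty$ |

For example, take $d_S=d_A=1$ and $\nu=1/2$. The rate is $T^{3/4}$ for all $\sigma\le1$, while for $\sigma=2$ it is $T^{1-2^{-H}}$.

For the middle regime, take $(d_S,d_A,\nu,\sigma)=(6,2,5,8)$. The exponent is $15/19$. This exceeds both $e_*=2/3$ and the exponent $13/18$ of the kernel bandit on $\mathcal Z$ (Scarlett et al., 2017).

## 4 `MSVI`: Multilevel Sobolev Value Iteration Overview

`MSVI` splits a continuation value into frequency levels. Higher levels have rougher backups and need more regression cells. They also have smaller variance, so each cell needs fewer samples. This section makes that trade-off precise. Appendix B proves the lemmas of Sections 4 and 5.

For the upper bound we assume $\sigma>0$. This loses nothing, since the classes are nested and $\Gamma=\gamma+2$ for all small $\sigma$.

### 4.1 Regular Functions

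View $\mathcal S$ as a subset of the torus $\mathbb T^{d_S}$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$. Fix a smooth even function $\varphi$ that equals one on $|\xi|\le1$ and vanishes on $|\xi|\ge2$. Let $S_j$ be the Fourier multiplier $\varphi(\xi/2^j)$ in the state variable, with $S_{-1}=0$. Write $F_j=(S_j-S_{j-1})F$. Let $\mathcal T_j$ be the space of real trigonometric polynomials with frequencies $|\xi|\le2^{j+2}$.

Consider measurable functions $F(s,a)$ that are continuous in an index $a$ from a compact metric space. We write $\|F\|_q$ for the $L^q(\mathbb T^{d_S})$ norm of $\max_a|F(\cdot,a)|$. Scalar functions correspond to a single index.

**Definition 4.1.** The function $F$ is *$(\alpha,q)$-regular with constant $A$* if $\|F\|_\infty\le A$ and $\|F_j\|_q\le A(1+j)^A2^{-j\alpha}$ for all $j\ge0$.

**Lemma 4.1.** Let $1<q\le2$ and $0<\alpha\le1+1/q$. If $F$ is $(\alpha,q)$-regular with constant $A$, then $\max_aF(\cdot,a)$ is $(\alpha,q)$-regular with a constant depending only on $A,\alpha,q,d_S$.

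**Lemma 4.2.** Let $v$ be a scalar $(\alpha,q)$-regular function, with $\alpha>0$ and $1<q\le2$. For $\varepsilon\in(0,1]$, put

$$J=\lfloor\alpha^{-1}\log_2(1/\varepsilon)\rfloor,\qquad m_j=(2^{j\alpha}\varepsilon)^{-q/(q-1)},\qquad\eta_j=\varepsilon m_j.$$

There are $U_j\in\mathcal T_j$, $0\le j\le J$, such that

$$\Big\|v-\sum_jU_j\Big\|_1\lessapprox\varepsilon,\qquad\|U_j\|_2\lessapprox\varepsilon\sqrt{m_j},\qquad\|U_j\|_\infty\le C\min\{\eta_j,\|v\|_\infty\}.$$

The implied constants depend on $v$ only through its regularity constant.

### 4.2 Parameters and Regularity of the Optimal Values

The algorithm uses $J$, $m_j$ and $\eta_j$ with

$$\varepsilon=T^{-1/\Gamma},\qquad\alpha=\frac{\sigma\gamma}{\Gamma},\qquad\frac1q=1-\frac{\gamma+2}{2\Gamma},\qquad b_j:=2^{j\sigma}\sqrt{m_j}.$$

The inequality $\Gamma\ge\gamma+2$ gives $q\le2$, and $\Gamma\ge\gamma\kappa+1/2$ gives $\alpha\le1+1/q$. The pieces in Lemma 4.2 satisfy $\|U_j\|_{H^\sigma}\lessapprox\varepsilon b_j$. Substitution shows that

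$$b_j^\gamma m_j=T,\qquad m_j\ge1,\qquad m_0\ge\varepsilon^{-2}.\tag{4.1}$$

**Lemma 4.3.** There is a constant $A$ such that, for every model in $\mathcal M_\sigma$ and every $h\ge2$, the function $V_*^h$ extends to an $(\alpha,q)$-regular function with constant $A$. Moreover, all $Q_*^h$ are Hölder continuous, uniformly over $\mathcal M_\sigma$.

Let $\mathcal V$ be the set of scalar $(\alpha,q)$-regular functions with this constant. It is convex and closed in $L^1$. It is also compact, because it is bounded and its high-frequency tails are uniformly small.

The next lemma replaces the level sets of an estimation error by smooth functions.

**Lemma 4.4.** Let $f=|v-v'|$ with $v,v'\in\mathcal V$. For each $j\le J$ there are a function $G_j$ and a set $\Omega_j$ such that

$$0\le G_j\le\min\{\eta_j,2A\},\qquad\|G_j\|_{H^\sigma}\lessapprox\varepsilon b_j,\qquad\eta_j|\Omega_j|\lessapprox\varepsilon,$$

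and $\eta_j\mathbf 1\{f\ge\eta_j\}\le G_j\le4f$ outside $\Omega_j$.

## 5 `MSVI`: Local Regression

All objects in this section are kept separately for each step $h$, which we omit from the notation. "Polynomial" means a polynomial of degree less than $\tau$.

### 5.1 State and Action Partition

For $j\le J$, partition $j$ uses dyadic state cubes of side $2^{-l}$, where

$$\lceil\nu_S^{-1}\log_2b_j\rceil=:l_0\le l\le l_1:=\lceil\nu^{-1}\log_2b_j\rceil.$$

A cube of side $2^{-l}$ has capacity $\lceil T4^{l\nu}/b_j^2\rceil$. In episode $t$, let $I_{t,j}(s)$ be the largest of these cubes that contains $s$ and is not yet full. It exists because the smallest cubes have capacity at least $T$. The observed state $s_t$ is assigned to $I_{t,j}(s_t)$ alone. The *cell* of $(s,a)$ is the product of $I_{t,j}(s)$ and the dyadic action cube of the same side containing $a$.

**Lemma 5.1.** For each model there are numbers $e_I\ge0$, indexed by dyadic state cubes, with the following properties. On every cell over $I$, the reward is uniformly within $e_I$ of a polynomial, and $PU$ is uniformly within $e_I\|U\|_{H^\sigma}$ of a polynomial. With $e_{t,j}(s):=e_{I_{t,j}(s)}$, every trajectory satisfies

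$$\sum_tb_je_{t,j}(s_t)\lessapprox T,\qquad\int_{\mathcal S}\max_tb_je_{t,j}(s)\,ds\le C.$$

At most $\widetilde O(T/m_j)$ cells of partition $j$ receive an observation.

### 5.2 Regression with Small Coefficients

On a cell, let $\phi(z)\in\mathbb R^D$ list the monomials of degree less than $\tau$, in coordinates rescaled to $[0,1]^d$. A *regression* starts empty in a specified episode and uses one partition. For each cell it keeps buckets $\mathcal D_n$, $n=1,2,4,\ldots$, with matrices

$$\Sigma_n=T^{-1}\mathrm{Id}+\sum_{i\in\mathcal D_n}\omega_i\phi(z_i)\phi(z_i)^\top.$$

The *depth* $N(z)$ is the least such $n$ with $\phi(z)^\top\Sigma_n^{-1}\phi(z)>1/n$. A new observation $z_i$ enters bucket $n=N(z_i)$. Its weight is $\omega_i=[n\,\phi(z_i)^\top\Sigma_n^{-1}\phi(z_i)]^{-1}<1$, computed before insertion.

If $N(z)=2n$, put $\mathcal D(z)=\mathcal D_n$ and $c_i(z)=\omega_i\phi(z)^\top\Sigma_n^{-1}\phi(z_i)$. If $N(z)=1$, put $\mathcal D(z)=\varnothing$. Given responses $Y_i$ and a scale $\varsigma$, the prediction is

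$$\hat g(z)=\sum_{i\in\mathcal D(z)}c_i(z)\widetilde Y_i,$$

where $\widetilde Y_i$ is $Y_i$ clipped to $[-\varsigma\sqrt n,\varsigma\sqrt n]$.

**Lemma 5.2.** Let $L=D\log_2(1+T^2)$.

1. We always have $|\mathcal D_n|\le Ln$, $N(z)\le4DT$ and $|c_i(z)|\le2/N(z)$.
2. If $N(z)\ge2$ and $g$ is within $e$ of a polynomial on the cell of $z$, then
$$\Big|g(z)-\sum_{i\in\mathcal D(z)}c_i(z)g(z_i)\Big|\le(1+L)e+\frac{C\|g\|_\infty}{\sqrt{TN(z)}}.$$
3. Suppose that $g$ and $\varsigma\ge\|g\|_\infty$ are determined when the regression starts. Suppose that $Y_i$ has conditional mean $g(z_i)$ and conditional second moment at most $\varsigma^2$. With probability at least $1-T^{-4}$, in all episodes and at all $z$,
$$|\hat g(z)-g(z)|\le\frac{C\varsigma\ln T}{\sqrt{N(z)}}+(1+L)e,$$
where $e$ is the polynomial approximation error of $g$ on the cell of $z$.

## 6 `MSVI`: Continuation Estimates and Action Selection

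Fix a finite action grid $\mathcal A_T$ on which maximizing any $Q_*^h$ loses at most $\varepsilon$. Lemma 4.3 provides one. The parameters $\Lambda$ and $\Lambda_h$ below are polylogarithmic in $T$ and are fixed in Appendix C.

For each step and each $j\le J$, a *base regression* starts in episode 1 on partition $j$, with rewards as responses and $\varsigma=1$. Its depth and bucket in episode $t$ are $N_{t,j}(z)$ and $\mathcal D_{t,j}(z)$. The prediction for $j=0$ is $\hat r_t$.

Before episode $t$, `MSVI` performs the following operations for $h=H,\ldots,1$. At $h=H$ it skips the first two and omits the sums in (6.2) and (6.3).

**1. Select a continuation.** Let $\mathcal K_t$ contain those $\mathbf U=(U_0,\ldots,U_J)\in\prod_j\mathcal T_j$ for which some $v\in\mathcal V$ satisfies

$$\int_{\mathcal S}\Big[\big|v-\textstyle\sum_jU_j\big|+(v-\overline V_t^{h+1})_++(\underline V_t^{h+1}-v)_+\Big]\le\Lambda_h\varepsilon.\tag{6.1}$$

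This set is closed and convex. Let $\mathbf U_t$ be its element of least norm, where

$$\|\mathbf U\|^2:=\sum_j\frac{\|U_j\|_2^2}{\varepsilon^2m_j}.$$

Set $\mathbf U_t=0$ if $\mathcal K_t$ is empty, and set $\mathbf U_0=0$.

**2. Start regressions for its increment.** Let $\ell(t)$ be the largest power of two dividing $t$, and put $X_{t,j}=U_{t,j}-U_{t-\ell(t),j}$. For each $j$, start regression $(t,j)$ on partition $j$. Its responses are the values of $X_{t,j}$ at the next states, and its scale is $\varsigma_{t,j}=\sqrt B\|X_{t,j}\|_2$. It stays active for $\ell(t)$ episodes.

The active starting times form the set $\mathcal C(t)=\{i:i\le t<i+\ell(i)\}$. These are the nonzero integers obtained from $t$ by repeatedly clearing its lowest nonzero binary digit, including $t$ itself. Hence $\sum_{i\in\mathcal C(t)}X_{i,j}=U_{t,j}$. Write $\hat g_{t,i,j}$ and $N_{t,i,j}$ for the current prediction and depth of regression $(i,j)$.

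**3. Form the estimate and its width.**

$$\widehat Q_t^h=\hat r_t+\sum_{i\in\mathcal C(t)}\sum_j\hat g_{t,i,j},\tag{6.2}$$

$$w_t^h(z)=\Lambda\Bigg[\frac1{\sqrt{N_{t,0}(z)}}+\sum_{i\in\mathcal C(t)}\sum_j\frac{\varsigma_{i,j}}{\sqrt{N_{t,i,j}(z)}}+\sum_j\frac{\eta_j+\sum_{i\in\mathcal D_{t,j}(z)}W_i^{h+1}(s_i^{h+1})}{N_{t,j}(z)}\Bigg].\tag{6.3}$$

**4. Tighten the value intervals.**

$$\overline V_t^h(s)=\min_{i\le t}\max_{a\in\mathcal A_T}(\widehat Q_i^h+w_i^h)(s,a),\qquad\underline V_t^h(s)=\max_{i\le t}\max_{a\in\mathcal A_T}(\widehat Q_i^h-w_i^h)(s,a).$$

Put $W_t^h=(\overline V_t^h-\underline V_t^h)_+$.

During the episode, `MSVI` plays a maximizer of $(\widehat Q_t^h+w_t^h)(s_t^h,\cdot)$ over $\mathcal A_T$. By construction, $\mathcal K_t$ and $W_t^h$ are nonincreasing in $t$, and

$$W_t^h(s_t^h)\le2w_t^h(z_t^h).\tag{6.4}$$

## 7 Theoretical Guarantee

**Theorem 7.1.** For every $\sigma\ge0$, $H\ge2$ and $T\ge2$, every model in $\mathcal M_\sigma$ and every adversary, `MSVI` satisfies

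$$\mathbb E\,\mathrm{Reg}(T)\le C\ln^C(eT)\,T^{1-1/\Gamma}.$$

**Upper-bound intuition.** Estimating $PU_j$ to accuracy $\varepsilon$ takes $b_j^\gamma$ cells and $m_j$ samples per cell. By (4.1), this is $T$ samples at every level.

The pieces $U_j$ are learned, and they change as new states are reached. Each increment is therefore estimated from later data only. Least-norm points of nested convex sets have bounded quadratic variation, so all increments together cost little more than one fixed function. The last sum in (6.3) accounts for the gap between the selected continuation and $V_*^{h+1}$.

**Theorem 7.2.**

1. For every $\sigma\ge0$ and $H\ge2$, there is $c>0$ such that $\mathfrak R_\sigma(T,H)\ge cT^{1-1/\Gamma}$ for all large $T$.
2. If $\sigma>\nu_S$, there are $C$ and $T_0$, independent of $H$, such that
$$\mathfrak R_\sigma(T,H)\ge\frac T{(\ln T)^C}\qquad\text{whenever }T\ge T_0\text{ and }H\ge C\ln\ln T.$$

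Both bounds hold for models with densities in $[1/2,3/2]$ in which only the first transition is unknown.

**Lower-bound intuition.** We perturb a uniform transition to $1+g(z)\psi(s')$. Assumption 3.2 constrains only the product of $\|g\|_{\mathcal H}$ and the norm of $\psi$ in the dual of $H^\sigma$. If $\psi$ is nearly invisible to smooth functions, $g$ can consist of very narrow bumps, which are hard to find. These bumps matter whenever $\psi$ correlates with the optimal value of the next state.

A kink in that value gives such a correlation and yields the second term of $\Gamma$.

For the third term, suppose the next value oscillates at frequency $n$. Choose $\psi$ at the same frequency, so that its dual norm is about $n^{-\sigma}$. An oscillation of frequency $n'$ in the current state, confined to actions within $1/n'$ of one point, has RKHS norm about $(n')^{\nu_S}$. We can therefore afford $n'\approx n^{\sigma/\nu_S}$. Maximizing over actions transfers this faster oscillation to the current value, with only a constant loss of amplitude. The construction then repeats.

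## 8 Discussion

The rate of Hu and Simchi-Levi holds at every horizon up to the threshold $\sigma=\min\{\nu_S,3/2+3/\gamma\}$, and no further. Above $\nu_S$, no guarantee of the form $f(H)T^{1-c}$ is possible with $c>0$ independent of $H$, whatever the function $f$. This is so even though the hard models mix in a constant number of steps.

Our upper bound concerns the exponent of $T$. Unlike theirs, its prefactor is not shown to be polynomial in $d$ and $H$, and its power of $\ln T$ grows with $H$. The algorithm also needs to know $\sigma$, and we do not claim that it is computationally efficient.

## Appendix A Mathematical Tools

We use four standard facts.

**Lemma A.1 (Fourier multipliers).** For smooth compactly supported $m$, the multiplier $m(\xi/2^j)$ on the torus is convolution with a kernel whose $L^1$ norm is bounded uniformly in $j$. It is therefore uniformly bounded in each norm $\|\cdot\|_q$ of Section 4. If $F$ has frequencies $|\xi|\le2^{j+2}$, then $\|\partial^\beta F\|_q\le C_\beta2^{j|\beta|}\|F\|_q$. For $q<\infty$, we have $S_jF\to F$ in $\|\cdot\|_q$.

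**Lemma A.2 (Stein, 1970, Chapter VI).** There is a linear extension operator $\mathcal E$ that is bounded both from $C(\mathcal Z)$ to $C(\mathbb T^d)$ and from $H^\tau(\mathcal Z)$ to $H^\tau(\mathbb T^d)$. It is Stein's operator followed by a smooth cutoff, with fractional orders obtained by interpolation.

**Lemma A.3 (Dupont and Scott, 1980, with Sobolev embedding).** On a cube $K\subseteq\mathcal Z$ of side $2^{-l}$, each $g\in\mathcal H$ is uniformly within $C2^{-l\nu}|g|_K$ of a polynomial. Here $|g|_K$ is the Sobolev–Slobodeckij seminorm of order $\tau$. Disjoint cubes satisfy $\sum_K|g|_K^2\le C\|g\|_{\mathcal H}^2$.

**Lemma A.4 (Freedman, 1975; Howard et al., 2020).**

1. Suppose martingale differences are bounded by $b$ and their conditional variances sum to at most $v$. With probability at least $1-2e^{-x}$, all partial sums have absolute value at most $\sqrt{2vx}+bx$.
2. Suppose $Z_i\in[0,b]$ is adapted, with conditional mean $\mu_i$. With probability at least $1-e^{-x}$, we have $\sum_{i\le t}\mu_i\le2\sum_{i\le t}Z_i+2bx$ for all $t$.

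## Appendix B Proofs in Sections 4 and 5

**Proof of Lemma 4.1.** Put $v=\max_aF(\cdot,a)$. Fix a coordinate vector $\mathbf e$ and let $\nabla_yF(s)=F(s+y\mathbf e)-F(s)$. Take $\delta=2\pi2^{-n}$ with $n\ge1$. In this proof, $\lessapprox$ hides powers of $1+n$.

For $y\ge\delta$, Lemma A.1 gives

$$\|\nabla_y\nabla_\delta F\|_q\le C\sum_j\min\{1,2^j\delta\}\min\{1,2^jy\}\|F_j\|_q\lessapprox\delta^\alpha(y/\delta)^{1/q}.\tag{B.1}$$

For $j\le n$, we bounded the product of the minima by $2^j\delta(2^jy)^{1/q}$ and used $\alpha\le1+1/q$. For $j>n$, we bounded it by one.

*The negative part.* Fix $k\ge1$ and put $s_i=s+i\delta\mathbf e$ and $G=\nabla_\delta F$. Let $a$ and $a'$ maximize $F$ at $s_1$ and $s_k$ respectively, with $a=a'$ if $k=1$. Then

$$\nabla_{k\delta}\nabla_\delta v(s)\ge G(s_k,a')-G(s_0,a).$$

For $k\ge2$, optimality also gives

$$\sum_{i=1}^{k-1}G(s_i,a)\le v(s_k)-v(s_1)\le\sum_{i=1}^{k-1}G(s_i,a').$$

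Therefore

$$\nabla_{k\delta}\nabla_\delta v(s)\ge\frac1{k-1}\sum_{i=1}^{k-1}\big[G(s_k,a')-G(s_i,a')+G(s_i,a)-G(s_0,a)\big].$$

Each difference at a fixed action is a translate of $\nabla_y\nabla_\delta F$ with $\delta\le y\le k\delta$. By (B.1), for all $k\ge1$,

$$\|(\nabla_{k\delta}\nabla_\delta v)_-\|_q\lessapprox\delta^\alpha k^{1/q}.\tag{B.2}$$

*The positive part.* Let $f_i=\nabla_{2^i\delta}\nabla_\delta v$. Then $f_{i+1}(s)=f_i(s)+f_i(s+2^i\delta\mathbf e)$, and $f_n=0$ by periodicity. Since $(x+x')^q\ge x^q+(x')^q$ for $x,x'\ge0$,

$$2^{1/q}\|(f_i)_+\|_q\le\|(f_{i+1})_+\|_q+2\|(f_i)_-\|_q.$$

Iterating and applying (B.2), we get

$$\|(f_0)_+\|_q\le2\sum_{i<n}2^{-i/q}\|(f_i)_-\|_q\lessapprox\delta^\alpha.$$

Thus $\|\nabla_\delta^2v\|_q\lessapprox\delta^\alpha$ in every coordinate direction.

*The frequency pieces.* For $j\ge1$, take $n=j+2$. The sum of the centered second differences over all directions has symbol $-\mu(\xi/2^j)$, where $\mu(\xi)=\sum_i(2-2\cos(\pi\xi_i/2))$. The function $\mu$ is positive on $1/2\le|\xi|\le2$. Applying Lemma A.1 to $(\varphi(\xi)-\varphi(2\xi))/\mu(\xi)$ gives $\|v_j\|_q\lessapprox2^{-j\alpha}$. The case $j=0$ follows from $\|v\|_\infty\le A$. ∎

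**Proof of Lemma 4.2.** Set $U_j=S_{j+1}(v_j\mathbf 1\{|v_j|\le\eta_j\})$. Lemma A.1 gives the uniform bound. We have $S_{j+1}v_j=v_j$ and $\|v_j\|_q^q\lessapprox2^{-j\alpha q}=\varepsilon\eta_j^{q-1}$. Hence

$$\|v_j-U_j\|_1\le C\eta_j^{1-q}\|v_j\|_q^q\lessapprox\varepsilon,\qquad\|U_j\|_2^2\le C\eta_j^{2-q}\|v_j\|_q^q\lessapprox\varepsilon^2m_j.$$

Finally, $\sum_{j>J}\|v_j\|_1\lessapprox\varepsilon$. ∎

**Proof of Lemma 4.3.** Define $\rho_0=1$ and $\rho_{n+1}=\max\{1,\kappa,\lambda\rho_n\}$. We show by induction on $n=H-h$ that, for every $\varepsilon\in(0,1]$, some $g\in\mathcal H$ satisfies

$$\|Q_*^h-g\|_\infty\lessapprox\varepsilon,\qquad\|g\|_{\mathcal H}\lessapprox\varepsilon^{1-\rho_n}.\tag{B.3}$$

For $n=0$, take $g=r^H$.

Suppose (B.3) holds at step $h$. The unit ball of $\mathcal H$ is uniformly Hölder. Choosing $\varepsilon$ as a power of $|z-z'|$ therefore shows that $Q_*^h$ is Hölder, uniformly over the class.

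Let $F$ be the restriction of $\mathcal EQ_*^h$ to $\mathbb T^{d_S}\times\mathcal A$. Expand $\mathcal Eg$ in action frequencies $\zeta\in\mathbb Z^{d_A}$. The triangle and Cauchy–Schwarz inequalities give

$$\|(\mathcal Eg)_j\|_2\le C\Big(\sum_\zeta(4^j+|\zeta|^2)^{-\tau}\Big)^{1/2}\|g\|_{\mathcal H}\le C2^{-j\nu_S}\|g\|_{\mathcal H},$$

where the norm on the left includes the maximum over actions. Thus $\|F_j\|_2\lessapprox\varepsilon+2^{-j\nu_S}\varepsilon^{1-\rho_n}$. Taking $\varepsilon=2^{-j\nu_S/\rho_n}$ shows that $F$ is $(\nu_S/\rho_n,2)$-regular. By Lemma 4.1, the extension $\max_{a\in\mathcal A}F(\cdot,a)$ of $V_*^h$ is $(\alpha',q')$-regular whenever

$$1<q'\le2,\qquad0<\alpha'\le\min\{\nu_S/\rho_n,\ 1+1/q'\}.\tag{B.4}$$

The choice $\alpha'=\sigma/\rho_{n+1}$ and $1/q'=1-1/(2\rho_{n+1})$ satisfies (B.4), by the definition of $\rho_{n+1}$. For this pair, Lemma 4.2 gives pieces with

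$$\|U_j\|_{H^\sigma}\lessapprox2^{j\sigma}\varepsilon(2^{j\alpha'}\varepsilon)^{-\rho_{n+1}}=\varepsilon^{1-\rho_{n+1}}.$$

The density bound gives $\|P^{h-1}f\|_\infty\le B\|f\|_1$. Hence $g=r^{h-1}+P^{h-1}\sum_jU_j$ satisfies (B.3) at step $h-1$, which completes the induction.

For $n\ge1$, we have $\rho_n=\max\{1,\kappa\}$ if $\lambda\le1$, and $\rho_n=\lambda^{n-1}\max\{\lambda,\kappa\}$ otherwise. In both cases, $\Gamma\ge\gamma\rho_{H-1}\ge\gamma\lambda\rho_n$ for $n\le H-2$. This says that $\alpha\le\nu_S/\rho_n$. So the pair $(\alpha,q)$ of Section 4.2 satisfies (B.4) at every step $h\ge2$. ∎

**Proof of Lemma 4.4.** If $\eta_j>2A$, take $G_j=0$ and $\Omega_j=\varnothing$. Otherwise put $\bar f=\min\{f,\eta_j\}$. We have $f=\max\{v-v',v'-v\}$ and $\bar f=-\max\{-f,-\eta_j\}$. Two applications of Lemma 4.1 show that $\bar f$ is $(\alpha,q)$-regular with a uniform constant.

Let $U_i$ be the pieces of $\bar f$ from Lemma 4.2. The numbers $\eta_i$ decrease geometrically, so there is a constant $k$ with $\sum_{i>j+k}\|U_i\|_\infty\le\eta_j/8$. Define

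$$p=\eta_j^{-1}\sum_{i\le\min\{J,j+k\}}U_i,\qquad\Omega_j=\Big\{\Big|\bar f-\sum_{i\le J}U_i\Big|>\eta_j/8\Big\}.$$

Markov's inequality gives $\eta_j|\Omega_j|\lessapprox\varepsilon$. Outside $\Omega_j$, we have $|p-\bar f/\eta_j|\le1/4$. Also $\|p\|_\infty\lessapprox1$. By (4.1) the numbers $b_i$ increase geometrically, so $\eta_j\|p\|_{H^\sigma}\lessapprox\varepsilon b_j$.

Take a smooth $\Phi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals one on $[3/4,\infty)$. Then $G_j=\eta_j\Phi(p)$ has the required pointwise bounds.

For its norm we use Meyer's telescoping identity. With $p_i=(S_i-S_{i-1})p$,

$$\Phi(p)=\sum_{i=0}^{J+2}p_i\mu_i,\qquad\mu_i=\int_0^1\Phi'(S_{i-1}p+xp_i)\,dx.$$

Lemma A.1 and the chain rule give $\|\partial^\beta\mu_i\|_\infty\lessapprox2^{i|\beta|}$. Hence $\|p_i\mu_i\|_{H^n}\lessapprox2^{in}\|p_i\|_2$ for $n=0$ and $n=\lceil\sigma\rceil$. By interpolation, this also holds for $n=\sigma$. Summing over $i$ gives $\|\Phi(p)\|_{H^\sigma}\lessapprox\|p\|_{H^\sigma}$. ∎

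**Proof of Lemma 5.1.** For a cube $I$ of side $2^{-l}$, define

$$e_I=C2^{-l\nu}\Big[\sum_K\Big(|r|_K^2+\sum_n|P\chi_n|_K^2\Big)\Big]^{1/2},$$

where $K$ runs over the cells over $I$. Lemma A.3 and the Cauchy–Schwarz inequality give the approximation claims. Assumptions 3.1 and 3.2 give $\sum_Ie_I^2\le C4^{-l\nu}$ at each side length.

The capacities before rounding are at least $Tb_j^{-d_S/\nu_S}\ge m_j\ge1$. So a cube of side $2^{-l}$ receives $n_I\le2T4^{l\nu}/b_j^2$ visits. For each $l$,

$$\sum_In_Ie_I\le\Big(T\max_In_I\sum_Ie_I^2\Big)^{1/2}\le CT/b_j.$$

Summing over $l$ proves the first inequality. The second follows from

$$\sum_{l\ge l_0}2^{-ld_S}\sum_Ie_I\le C\sum_{l\ge l_0}2^{-l\nu_S}\le C/b_j.$$

For $l>l_0$, a cube is used only after its parent is full. Hence at most $Cb_j^24^{-l\nu}$ cubes of side $2^{-l}$ are used. This bound also covers all $2^{l_0d_S}$ cubes at $l=l_0$. The number of used cells at this side length is therefore at most $Cb_j^22^{l(d_A-2\nu)}$.

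This expression is monotone in $l$. It has order $b_j^{d/\nu_S}$ at $l_0$ and $b_j^{d_A/\nu}$ at $l_1$. It is thus at most $Cb_j^\gamma=CT/m_j$. ∎

**Proof of Lemma 5.2.** *Part 1.* Each insertion multiplies $\det\Sigma_n$ by $1+1/n\ge2^{1/n}$. Since $1\le|\phi|^2\le D$, the determinant grows by at most $(1+T^2)^D$ in total. Hence $|\mathcal D_n|\le Ln$. Also $\phi^\top\Sigma_n^{-1}\phi\ge1/(2DT)$, which gives $N(z)\le4DT$.

Let $N(z)=2n$. The matrices only increase, so $\omega_i\phi(z_i)^\top\Sigma_n^{-1}\phi(z_i)\le1/n$ for $i\in\mathcal D_n$. We also have $\phi(z)^\top\Sigma_n^{-1}\phi(z)\le1/n$. The Cauchy–Schwarz inequality gives $|c_i(z)|\le1/n$, and so $\sum_i|c_i(z)|\le L$.

*Part 2.* A best uniform approximation $\phi^\top\theta$ of $g$ has $|\theta|\le C\|g\|_\infty$. Its prediction error is

$$T^{-1}|\phi(z)^\top\Sigma_n^{-1}\theta|\le|\theta|/\sqrt{Tn}.$$

The remainder $g-\phi^\top\theta$ contributes at most $(1+L)e$.

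*Part 3.* If $N(z)=1$, the error is at most $\varsigma$. Otherwise, clipping changes each conditional mean by at most $\varsigma/\sqrt n$, which contributes at most $L\varsigma/\sqrt n$.

Let $\xi_i$ be the conditionally centered clipped response. Fix a cell, a bucket $\mathcal D_n$ and a vector $x\in\mathbb R^D$. Let $\beta_i(x)$ be $\omega_ix^\top\phi(z_i)$ clipped to $[-1,1]$. Both $\beta_i(x)$ and membership in the bucket are known before the response is observed.

Thus $\sum_{i\in\mathcal D_n}\beta_i(x)\xi_i$ is a martingale, with increments at most $2\varsigma\sqrt n$ and total conditional variance at most $Ln\varsigma^2$. Apply Lemma A.4 with a union bound over all cells, all buckets and a $T^{-1}$-net of $\{|x|\le2D^{3/2}T^2\}$. There are polynomially many choices in $T$. With probability at least $1-T^{-4}$, all these martingales stay below $C\varsigma\sqrt n\ln T$ in absolute value.

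Moving $x$ to the net changes the sum by at most $2\varsigma\sqrt{Dn}$. Finally, $x=n\Sigma_n^{-1}\phi(z)$ lies in this ball and satisfies $\beta_i(x)=nc_i(z)$. Divide by $n$ and add Part 2. ∎

## Appendix C Proof of Theorem 7.1

We work on the event that Lemma 5.2(3) holds for every regression and that, at all times, every bucket $\mathcal D$ of base regression $j$ at a step $h<H$ satisfies

$$\sum_{i\in\mathcal D}\big(P^h\min\{W_i^{h+1},\eta_j\}\big)(z_i^h)\le2\sum_{i\in\mathcal D}W_i^{h+1}(s_i^{h+1})+C\eta_j\ln T.\tag{C.1}$$

The functions $X_{i,j}$ and $W_i^{h+1}$ are determined before episode $i$, and $P^hX_{i,j}^2\le B\|X_{i,j}\|_2^2$. By Lemmas 5.2 and A.4, this event fails with probability at most $C/T$. Its complement contributes at most $CH$ to the expected regret.

**Proposition C.1.** There are polylogarithmic $\Lambda,\Lambda_h,\Lambda_h'$ such that, on this event, for all $t,h,s,a$,

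$$|\widehat Q_t^h-Q_*^h|(s,a)\le w_t^h(s,a)+u_t^h(s),\qquad u_t^h(s):=\Lambda_h'\varepsilon\Big(1+\sum_jb_je_{t,j}(s)\Big).\tag{C.2}$$

Moreover, at every step $h<H$, the sets $\mathcal K_t$ are nonempty and $\|\mathbf U_t\|\lessapprox1$.

*Proof.* Take $\Lambda=C\ln T$ with $C$ large, and argue backward in $h$. At $h=H$, the claim follows from Lemma 5.2(3), because $\varepsilon b_0\ge1$.

Assume the claim at step $h+1$, and put $u=\varepsilon+\max_tu_t^{h+1}$. Then

$$\underline V_t^{h+1}-u\le V_*^{h+1}\le\overline V_t^{h+1}+u,$$

and $\int_{\mathcal S}u\lessapprox\varepsilon$ by Lemma 5.1. By Lemmas 4.2 and 4.3, the pieces of $V_*^{h+1}$ belong to every $\mathcal K_t$, once $\Lambda_h$ is a sufficiently large polylogarithm. This gives nonemptiness and $\|\mathbf U_t\|\lessapprox1$.

Now decompose

$$Q_*^h-\widehat Q_t^h=(r^h-\hat r_t)+\sum_{i\in\mathcal C(t)}\sum_j(P^hX_{i,j}-\hat g_{t,i,j})+P^h\Big(V_*^{h+1}-\sum_jU_{t,j}\Big).\tag{C.3}$$

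We have $\|X_{i,j}\|_{H^\sigma}\lessapprox\varepsilon b_j$ and $|\mathcal C(t)|\le1+\log_2T$. By Lemmas 5.1 and 5.2(3), the first two terms of (C.3) are bounded by the first two terms of (6.3), plus a quantity of the form $u_t^h(s)$.

For the last term, let $v$ witness (6.1) for $\mathbf U_t$, and put $f=|V_*^{h+1}-v|$. On $\mathcal S$,

$$f\le W_t^{h+1}+\xi,\qquad\xi:=u+(v-\overline V_t^{h+1})_++(\underline V_t^{h+1}-v)_+,\qquad\int_{\mathcal S}\xi\lessapprox\varepsilon.$$

The sequence $\eta_j$ is geometric, with $\eta_0\ge1$ and $\eta_J\le C\varepsilon$. Since $f\le2A$,

$$f\le C\varepsilon+C\sum_j\eta_j\mathbf 1\{f\ge\eta_j\}.$$

Take $G_j$ and $\Omega_j$ from Lemma 4.4. By (6.1) and the density bound, the last term of (C.3) has absolute value at most $C\sum_jP^hG_j(z)+\widetilde O(\varepsilon)$.

Write $N=N_{t,j}(z)$. If $N=1$, then $P^hG_j(z)\le\eta_j/N$. If $N\ge2$, Parts 1 and 2 of Lemma 5.2, together with $T^{-1/2}\le\varepsilon$, give

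$$P^hG_j(z)\le\frac2N\sum_{i\in\mathcal D_{t,j}(z)}P^hG_j(z_i^h)+\widetilde O\big(\varepsilon+\varepsilon b_je_{t,j}(s)\big).$$

This inequality is deterministic, so $G_j$ may depend on the data. For $i<t$, monotonicity of the widths gives

$$G_j\le4\min\{W_i^{h+1},\eta_j\}+4\xi+\eta_j\mathbf 1_{\Omega_j}.$$

Applying (C.1) and $|\mathcal D_{t,j}(z)|\le LN/2$, we obtain

$$P^hG_j(z)\le\frac CN\Big[\eta_j\ln T+\sum_{i\in\mathcal D_{t,j}(z)}W_i^{h+1}(s_i^{h+1})\Big]+\widetilde O\big(\varepsilon+\varepsilon b_je_{t,j}(s)\big).$$

The first part is covered by the last sum in (6.3), and its constant does not depend on $\Lambda_h$. A sufficiently large $\Lambda_h'$ covers the second part. ∎

**Summing the widths.** Consider a regression on partition $j$ over $\ell$ episodes. A played point of depth $n$ enters a bucket $\mathcal D_n$. By Lemmas 5.1 and 5.2(1), there are at most $\min\{\ell,\widetilde O(nT/m_j)\}$ such points. Summing over the $O(\ln T)$ depths gives

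$$\sum_tN(z_t^h)^{-1/2}\lessapprox\sqrt{\ell T/m_j},\qquad\sum_tN(z_t^h)^{-1}\lessapprox T/m_j.\tag{C.4}$$

We now sum the terms of (6.3) over the played points.

*Rewards and the terms $\eta_j$.* By (C.4) and (4.1), these contribute $\widetilde O(T/\sqrt{m_0})+\sum_j\widetilde O(\eta_jT/m_j)=\widetilde O(\varepsilon T)$.

*Increments.* For $1\le i\le t$, the point $\mathbf U_i$ has least norm in a convex set containing $\mathbf U_t$. Hence

$$\|\mathbf U_t-\mathbf U_i\|^2\le\|\mathbf U_t\|^2-\|\mathbf U_i\|^2.$$

This also holds for $i=0$. Fix a power of two $\ell$. At most $T/\ell$ indices $i$ have $\ell(i)=\ell$, and their intervals $(i-\ell,i]$ are disjoint. Therefore

$$\sum_{i:\ell(i)=\ell}\|X_{i,j}\|_2^2\le\varepsilon^2m_j\|\mathbf U_T\|^2\lessapprox\varepsilon^2m_j.$$

By (C.4) and the Cauchy–Schwarz inequality, these regressions contribute

$$\widetilde O\Big(\sqrt{\ell T/m_j}\cdot\sqrt{T/\ell}\cdot\varepsilon\sqrt{m_j}\Big)=\widetilde O(\varepsilon T).$$

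There are $O(\ln^2T)$ pairs $(\ell,j)$.

*Widths of the next step.* An observation in $\mathcal D_n$ is used only at played points of depth $2n$ in the same cell. There are at most $2nL$ such points, and each gives it weight $1/(2n)$. Its total weight is therefore at most $L$.

Combining these bounds with (6.4),

$$\sum_tw_t^h(z_t^h)\lessapprox\varepsilon T+\sum_tw_t^{h+1}(z_t^{h+1}),$$

where the last sum is absent at $h=H$. Hence $\sum_tw_t^h(z_t^h)\lessapprox\varepsilon T$ at every step.

**Conclusion.** The action rule and (C.2) give

$$V_*^h(s_t^h)-Q_*^h(z_t^h)\le\varepsilon+2w_t^h(z_t^h)+2u_t^h(s_t^h).$$

Lemma 5.1 gives $\sum_tu_t^h(s_t^h)\lessapprox\varepsilon T$. By (3.1), the expected regret is $\widetilde O(\varepsilon T)=\widetilde O(T^{1-1/\Gamma})$. ∎

## Appendix D Proof of Theorem 7.2

Put $c_0=\min\{1/2,B-\|\mathbf 1\|_{\mathcal H}\}$. A *probe* is a function $\psi$ on $\mathcal S$ with $\int\psi=0$ and $|\psi|\le c_0$. Let $\|\psi\|_{-\sigma}$ be its norm as a functional on $H^\sigma(\mathcal S)$.

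For $0\le g\le1$, the function

$$P_{g,\psi}(s'\mid z)=1+g(z)\psi(s')$$

is a transition density with values in $[1/2,\min\{3/2,B\}]$. Its operator is a sum of two rank-one operators. Its Hilbert–Schmidt norm is therefore at most $\|\mathbf 1\|_{\mathcal H}+\|g\|_{\mathcal H}\|\psi\|_{-\sigma}$, and it satisfies Assumption 3.2 whenever

$$\|g\|_{\mathcal H}\|\psi\|_{-\sigma}\le c_0.\tag{D.1}$$

**Definition D.1.** A *tail of length $k$ with parameters $(\Delta,y,v)$* consists of a $k$-step model in $\mathcal M_\sigma$ with deterministic rewards and a probe $\psi$, such that the model's optimal initial value $V$ satisfies

$$\int\psi V\ge\Delta>0,\qquad\|\psi\|_{-\sigma}\le y,\qquad\int\psi^2\le v\le1.$$

The constants in the next three lemmas do not depend on the length or on $H$.

### D.1 From a Tail to a Regret Bound

**Lemma D.1.** There are $c,y_0>0$ with the following property. If a tail of length at most $H-1$ has $y\le y_0$ and $Tv\le cy^{-\gamma}$, then $\mathfrak R_\sigma(T,H)\ge\Delta T/2$.

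*Proof.* Start the tail at step two, and pad its end with uniform transitions and zero rewards. Set $r^1=0$.

Partition $\mathcal S$ and $\mathcal A$ into cubes of side $w$. There are $K=w^{-d_A}$ action cubes. If $\gamma=d_A/\nu$, use $M=1$ state cube and put $\bar\nu=\nu$. Otherwise use all $M=w^{-d_S}$ state cubes and put $\bar\nu=\nu_S$.

Pair each used state cube $I_i$ with an action cube $A_i$, and let $z_i$ be the center of $I_i\times A_i$. Fix $\vartheta\in C_c^\infty((-1/2,1/2)^d)$ with $0\le\vartheta\le1=\vartheta(0)$, and set

$$g(z)=\sum_{i=1}^M\vartheta\big((z-z_i)/w\big).$$

The supports are disjoint, so $\|g\|_{H^m(\mathbb R^d)}\le C\sqrt Mw^{d/2-m}$ for integers $m\le\lceil\tau\rceil$. Interpolation gives $\|g\|_{\mathcal H}\le Cw^{-\bar\nu}$.

Choose $1/w=\lfloor c'y^{-1/\bar\nu}\rfloor$ with $c'$ small enough for (D.1), and let $P^1=P_{g,\psi}$. For small $y_0$, we have $MK\ge c''y^{-\gamma}$ for a constant $c''>0$.

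The initial states cycle through the centers of the cubes $I_i$. Center $i$ receives $T_i\le T/M+1$ visits. Since $Q_*^1=\int V+g\int\psi V$, an action outside $A_i$ loses at least $\Delta$ at this center.

Fix $i$ and all the other action cubes. Let $\mathbb P_A$ be the law of the interaction when $A_i=A$, and let $\mathbb P_0$ be the law with bump $i$ removed. Let $n_A$ count the first-step plays in $A$ at center $i$.

For $|x|\le1/2$, we have $-\ln(1+x)\le-x+x^2$. Since $\int\psi=0$, the chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_A)\le v\,\mathbb E_0n_A$. By Pinsker's inequality, the Cauchy–Schwarz inequality and $\sum_An_A=T_i$,

$$\frac1K\sum_A\mathbb E_An_A\le\frac{T_i}K+T_i\sqrt{\frac{vT_i}{2K}}\le\frac{T_i}2.$$

The last step uses $vT_i/K\le c/c''+1/K$, with $c$ and $y_0$ small. Average over independent uniform choices of all $A_i$, sum over $i$, and apply (3.1). ∎

### D.2 Two Tails of Length One

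Fix a positive multiple $p$ of four with $p\ge\sigma$. Choose a nonnegative $\Psi_0\in C_c^\infty((-1/4,1/4))$ that is a positive multiple of $x^{p-2}$ near zero. Scale it so that $\psi_0=\Psi_0^{(p)}$ satisfies $|\psi_0|\le c_0$. Integration by parts gives

$$\int\psi_0=0,\qquad\int\psi_0(x)|x|\,dx=2\Psi_0^{(p-2)}(0)>0,$$

$$c_1:=\int\psi_0(x)\cos^2(\pi x)\,dx=\frac{(2\pi)^p}2\int\Psi_0(x)\cos(2\pi x)\,dx>0.$$

Write $s_1$ and $a_1$ for the first coordinates of $s$ and $a$. Consider $\psi(s)=\sum_{i=1}^n\psi_0((s_1-x_i)/\delta)$, where the summands have disjoint supports in $0<s_1<1$. Extend $\psi$ by zero outside $\mathcal S$.

Then $\psi=\delta^p\partial_1^p\Psi$, where $\Psi$ is the same sum with $\Psi_0$ in place of $\psi_0$. Both $\psi$ and $\Psi$ have $L^2$ norm at most $C\sqrt{n\delta}$. Interpolating between $L^2(\mathbb R^{d_S})$ and $H^{-p}(\mathbb R^{d_S})$ gives

$$\|\psi\|_{-\sigma}\le C\sqrt{n\delta}\,\delta^\sigma.\tag{D.2}$$

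For $n\ge1$, let $\psi_n$ be this probe with $\delta=1/n$ and $x_i=(i-1/2)/n$. Fix $\vartheta_A\in C_c^\infty(\mathbb R^{d_A})$ with $0\le\vartheta_A\le1=\vartheta_A(0)$, and define

$$g_n(s,a)=\sin^2(\pi ns_1)\,\vartheta_A(na).$$

After multiplication by a fixed smooth cutoff in $s$, its $H^m(\mathbb R^d)$ norm is at most $Cn^{m-d_A/2}$ for integers $m\le\lceil\tau\rceil$. By interpolation and (D.2),

$$\|g_n\|_{\mathcal H}\le Cn^{\nu_S},\qquad\|\psi_n\|_{-\sigma}\le Cn^{-\sigma}.\tag{D.3}$$

Also $\max_ag_n(s,a)=\sin^2(\pi ns_1)$, so a change of variables gives

$$\int\psi_n(s)\max_ag_n(s,a)\,ds=c_1.\tag{D.4}$$

**Lemma D.2.** There are tails of length one with the following parameters:

1. $(c\beta\delta^2,\ C\beta\delta^{2\kappa},\ \beta^2\delta)$, for all $\beta,\delta\in(0,1]$;
2. $(cn^{-\nu_S},\ Cn^{-\sigma},\ 1)$, for all integers $n\ge1$.

*Proof.* For the first, take the reward $c'[1+(2a_1-1)(s_1-1/2)]$, which is admissible for small $c'>0$. Its optimal value is $c'(1+|s_1-1/2|)$. Use the probe $\beta\psi_0((s_1-1/2)/\delta)$, and apply (D.2) with $2\kappa=\sigma+1/2$.

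For the second, take the reward $c'n^{-\nu_S}g_n$ and the probe $\psi_n$, and apply (D.3) and (D.4). ∎

### D.3 Lengthening a Tail

**Lemma D.3.** If $y$ is below a sufficiently small constant, a tail with parameters $(\Delta,y,v)$ yields a tail that is one step longer and has parameters $(c_1\Delta,\ Cy^\lambda,\ 1)$.

*Proof.* Let $\psi$ and $V$ belong to the given tail. Choose $n=\lfloor c'y^{-1/\nu_S}\rfloor$. For small $c'$, (D.3) shows that $g_n$ and $\psi$ satisfy (D.1).

Prepend a step with zero reward and transition $P_{g_n,\psi}$. Since $\int\psi V>0$, the new optimal value is

$$V'(s)=\int V+\Big(\int\psi V\Big)\max_ag_n(s,a).$$

Use the probe $\psi_n$. By (D.4), $\int\psi_nV'\ge c_1\Delta$. By (D.3), $\|\psi_n\|_{-\sigma}\le Cn^{-\sigma}\le Cy^\lambda$. ∎

### D.4 Combining the Lower Bounds

**The term $\gamma+2$.** Use Lemma D.2(1) with $\delta=1$ and $\beta=c'T^{-1/(\gamma+2)}$. For small $c'$, Lemma D.1 applies and gives regret at least $cT^{1-1/(\gamma+2)}$. This recovers the exponent of Hu and Simchi-Levi.

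**The term $\gamma\kappa+1/2$.** Use Lemma D.2(1) with $\beta=1$ and $\delta=c'T^{-1/(2\gamma\kappa+1)}$. For small $c'$, Lemma D.1 applies and gives regret at least $cT\delta^2$, which has order $T^{1-1/(\gamma\kappa+1/2)}$.

**The horizon-dependent term.** We may assume $\lambda>1$, since otherwise this term is dominated. Put $\rho=\max\{\lambda,\kappa\}$. For every small $x>0$, one of the two parts of Lemma D.2 gives a tail of length one with parameters $(cx,Cx^\rho,1)$.

Apply Lemma D.3 a total of $H-2$ times. The result has length $H-1$ and parameters

$$\big(c_Hx,\ \ C_Hx^{\rho\lambda^{H-2}},\ \ 1\big).$$

Take $x$ to be a small constant times $T^{-1/(\gamma\rho\lambda^{H-2})}$, and apply Lemma D.1. Together with the previous two bounds, this proves Part 1.

**Growing horizons.** Let $\lambda>1$ and $\lambda'=(1+\lambda)/2$. Fix $y_1\le\min\{y_0,1/e\}$ so small that, for all $y\le y_1$, Lemma D.3 applies and its new parameter satisfies $Cy^\lambda\le y^{\lambda'}$.

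Lemma D.2 gives a fixed tail with parameters $(\Delta_1,y_1,1)$. After $k$ applications of Lemma D.3, we have a tail of length $k+1$ with parameters

$$\big(c_1^k\Delta_1,\ \ \exp(-(\lambda')^k),\ \ 1\big).$$

The condition $T\le c\exp(\gamma(\lambda')^k)$ of Lemma D.1 holds for some $k=O(\ln\ln T)$. For every $H\ge k+2$ and all large $T$, we conclude that

$$\mathfrak R_\sigma(T,H)\ge\tfrac12c_1^k\Delta_1T\ge\frac T{(\ln T)^C}.$$

This proves Part 2. In every family above, the models differ only in $P^1$, and all densities lie in $[1/2,3/2]$. ∎
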